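# A Short Proof of the Optimal Regret Bounds for Multi-Armed Bandits with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-armed bandit with abstention, the agent may pay a fixed regret instead of accepting the reward of the arm it pulls. Yang, Jin and Tan (2024) proved that a variant of Thompson Sampling is both asymptotically and minimax optimal in this model. Their proof rests on a delicate estimate of how long Thompson Sampling can neglect the best arm. Is such an estimate needed? We show that it is not. We bound from below the regret that abstention saves, and this requires only convergence in probability. The result is a short proof of their theorem, for the same algorithm and with the same guarantees. The argument also applies when Thompson Sampling is replaced by any anytime algorithm that is optimal without abstention.

## 1 Introduction

The multi-armed bandit problem, which goes back to Thompson (1933), asks an agent to collect rewards from several unknown distributions while learning which one is best. An algorithm is usually judged in two ways: by the leading constant of its logarithmic regret on each instance, and by its regret on the worst instance.

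Yang, Jin and Tan (2024) added an *abstention* option to this problem. Before seeing the reward of the chosen arm, the agent can decline it and pay a known regret $c$. The reward is still observed, so exploring an arm with gap $\Delta$ need only cost $\min\{\Delta,c\}$ per pull. Their main theorem shows that one algorithm, FRG-TSwA, realizes this saving asymptotically while keeping the optimal worst-case regret.

The hard step in their proof is an upper bound on the expected number of times the algorithm pulls a bad arm and fails to abstain. Such a bound must account for the rare runs in which the best arm is neglected for a long time. We instead prove a *lower* bound on the expected number of times it pulls a bad arm and does abstain. For a lower bound, rare runs can be discarded.

**Main contributions.**

(i) We give a simpler proof of the full main theorem of Yang et al. (2024), restated as Theorem 1. The argument is in Appendices B and C.1. It needs none of their analysis of the sampling dynamics, namely their Lemmas 5 and 6 and the argument of Korda et al. (2013) behind them.

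(ii) We show in Theorem 2 that their abstention rule works on top of any optimal anytime algorithm. Yang et al. (2024, Section 3.1) note that their analysis did not yield a general reduction in this setting.

(iii) Like the original proof, ours uses the optimality of the underlying sampling rule in the model *without* abstention (Jin et al., 2023). The original proof cites this fact. We also prove it, in Appendix D, so that Theorem 1 depends on no outside result about bandits. A reader who accepts the citation can skip that appendix.

### 1.1 Related Work

**Canonical multi-armed bandits.** Lai and Robbins (1985) determined the best possible asymptotic regret. Their lower bound on the number of suboptimal pulls is usually quoted in expectation, but they proved it in probability, and that is the form we use. MOSS (Audibert and Bubeck, 2009) attains the minimax rate. KL-UCB$^{++}$ (Ménard and Garivier, 2017) and Less-Exploring Thompson Sampling (Jin et al., 2023) are optimal in both senses. Summable tail bounds for the number of pulls of the best arm come from the analyses of Thompson Sampling by Kaufmann et al. (2012) and Korda et al. (2013). Fan and Glynn (2021, 2022) contrast the heavy regret tails of optimal algorithms with the regular behavior of typical runs.

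**Machine learning with abstention.** The reject option was studied by Chow (1970) in classification, and by Cortes et al. (2018) and Neu and Zhivotovskiy (2020) in online prediction. The closest work is Yang et al. (2024), which contains the only earlier proof of Theorem 1 that we know. The model and the algorithm are theirs, as is the three-way classification of unnecessary abstentions in Appendix C.1. They also treat a fixed-reward setting by a direct reduction, which we do not revisit.

## 2 Problem Setup

**Multi-armed bandits with abstention.** There are $K\ge2$ arms. An instance is a vector $\mu\in\mathbb R^K$ with a unique largest entry. In the analysis we label the best arm $1$ and write $\Delta_i:=\mu_1-\mu_i$.

At time $t$, the agent uses the past and its own randomness to choose an arm $A_t$ and a bit $B_t$, where $B_t=1$ means abstention. It then observes a reward $X_t$, whatever the value of $B_t$. We generate rewards from a table $Y$ of independent variables $Y_{i,s}\sim\mathcal N(\mu_i,1)$, independent of the agent's randomness. The $s$-th pull of arm $i$ reveals $Y_{i,s}$.

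**Regret minimization.** For an abstention regret $c>0$, the regret and the canonical regret are
$$
R^{\mathrm{RG}}_{\mu,c}(T):=\mathbb E\sum_{t=1}^T\big((\mu_1-X_t)(1-B_t)+cB_t\big),
\qquad
R^{\mathrm{CA}}_{\mu}(T):=\mathbb E\sum_{t=1}^T(\mu_1-X_t).
$$
Since $(A_t,B_t)$ is chosen before $X_t$ is seen, $\mu_1-X_t$ may be replaced by $\Delta_{A_t}$ in both.

All algorithms here are *anytime*: they do not depend on $T$. An algorithm is *$R^{\mathrm{CA}}$-consistent* if $R^{\mathrm{CA}}_\mu(T)=o(T^a)$ for every $a>0$ and every instance, whichever arm is best. We define *$R^{\mathrm{RG}}$-consistency* in the same way.

**Other notations.** Let $N_i(t)$ count the pulls of arm $i$ up to time $t$. Of these, $N_i^{(1)}(t)$ are made with abstention and $N_i^{(0)}(t)$ without. Let $\hat\mu_{is}$ be the average of $Y_{i,1},\dots,Y_{i,s}$, and let $\hat\mu_i(t):=\hat\mu_{i,N_i(t)}$. We write $\wedge$ and $\vee$ for minimum and maximum. The standard normal density is $\varphi$ and its upper tail is $Q$, so $Q(z)\le e^{-z^2/2}$ for $z\ge0$.

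## 3 Fixed-Regret Setting

We state the procedure of Yang et al. (2024) with the sampling rule as an input. For $t>K$, put
$$
\mathrm{LCB}_i(t):=\hat\mu_i(t-1)-\sqrt{\frac{6\log t+2\log(c\vee1)}{N_i(t-1)}}.
$$

> **Algorithm 1.** *Input:* $c>0$ and a canonical bandit algorithm ALG that starts by pulling each arm once.
>
> At each time $t$, pull the arm $A_t$ selected by ALG. Set $B_t=1$ exactly when $t\le K/c^2$, or when $t>K$ and
> $$\max_{j\ne A_t}\mathrm{LCB}_j(t)-\hat\mu_{A_t}(t-1)\ge c. \tag{1}$$
> Then pass $X_t$ to ALG.

**FRG-TSwA** is Algorithm 1 with Less-Exploring Thompson Sampling as ALG. At time $t>K$, that rule draws, independently for each arm,
$$
a_i(t)\ \begin{cases}\sim\mathcal N\big(\hat\mu_i(t-1),\,1/N_i(t-1)\big)&\text{with probability }1/K,\\[2pt] =\hat\mu_i(t-1)&\text{otherwise,}\end{cases}
$$
and pulls $A_t=\arg\max_i a_i(t)$.

### 3.1 Upper Bounds

**Theorem 1** (Yang et al., 2024, Theorem 1). *For every $c>0$ and every instance $\mu$, FRG-TSwA satisfies*
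$$
\limsup_{T\to\infty}\frac{R^{\mathrm{RG}}_{\mu,c}(T)}{\log T}\le2\sum_{i>1}\frac{\Delta_i\wedge c}{\Delta_i^2}.
$$
*With a universal constant $\alpha$ (we obtain $\alpha=71$), it also satisfies, for every $T$,*
$$
R^{\mathrm{RG}}_{\mu,c}(T)\le\begin{cases}cT&\text{if }c\le\sqrt{K/T},\\[2pt] \alpha\big(\sqrt{KT}+\sum_{i>1}\Delta_i\big)&\text{if }c>\sqrt{K/T}.\end{cases}
$$

We deduce this from a comparison between Algorithm 1 and its base algorithm.

**Theorem 2.** *For every ALG, $c$, $\mu$ and $T$, Algorithm 1 satisfies*
$$
R^{\mathrm{RG}}_{\mu,c}(T)\le R^{\mathrm{CA}}_\mu(T)+4\sqrt{KT}. \tag{2}
$$
*If ALG is $R^{\mathrm{CA}}$-consistent, then also*
$$
\limsup_{T\to\infty}\frac{R^{\mathrm{RG}}_{\mu,c}(T)-R^{\mathrm{CA}}_\mu(T)}{\log T}\le-2\sum_{i:\Delta_i>c}\frac{\Delta_i-c}{\Delta_i^2}. \tag{3}
$$

Both theorems are proved in Appendix C.1. The reason for (3) is as follows. Consistency forces about $2\log T/\Delta_i^2$ pulls of arm $i$, with probability tending to one. If $\Delta_i>c$, the law of large numbers shows that all but finitely many of these pulls come with abstention. Each abstention saves $\Delta_i-c$.

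**Remark 1.** The original proof goes through the estimate $\sum_t\mathbb P(N_1(t)\le t^b)<\infty$ for $0<b<1$. Logarithmic regret and Markov's inequality give only the non-summable bound $O(\log t/t)$ on these terms, so that proof has to examine the sampling rule itself. We need only that $N_1(t)/t\to1$ almost surely, which holds for every consistent algorithm.

### 3.2 Lower Bounds

The following known bounds show that Theorem 1 is sharp. They are not used in its proof. Appendix C.2 recalls the standard arguments, for which we claim no novelty.

**Theorem 3** (Yang et al., 2024, Theorem 2). *Let $c>0$. On every instance, every $R^{\mathrm{RG}}$-consistent algorithm has*
$$
\liminf_{T\to\infty}\frac{R^{\mathrm{RG}}_{\mu,c}(T)}{\log T}\ge2\sum_{i>1}\frac{\Delta_i\wedge c}{\Delta_i^2}.
$$
*For $T\ge K$, every algorithm has $\sup_\mu R^{\mathrm{RG}}_{\mu,c}(T)\ge\frac{e^{-4}}8\big(\sqrt{KT}\wedge cT\big)$.*

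**Asymptotic and minimax optimality.** By Theorems 2 and 3, Algorithm 1 inherits each form of optimality from its base algorithm. As usual, the minimax statement disregards the additive term $\sum_{i>1}\Delta_i$.

## 4 Conclusions and Future Work

The optimality of FRG-TSwA does not depend on any property of Thompson Sampling beyond its canonical regret. Consistency already forces enough exploration for abstention to collect the full asymptotic saving. Our proof of (3) follows a single infinite run, so it does not cover base algorithms tuned to a known horizon, such as KL-UCB$^{++}$. It would be interesting to find a general condition that covers them too.

## A Asymptotic and Minimax Optimality in the Canonical Model

The next proposition is all that Appendix C uses about the sampling rule. It does not involve abstention, and it is proved in Appendix D.

**Proposition 1** (Jin et al., 2023). *On every instance, Less-Exploring Thompson Sampling satisfies*
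$$
\limsup_{T\to\infty}\frac{R^{\mathrm{CA}}_\mu(T)}{\log T}\le\sum_{i>1}\frac2{\Delta_i}
\qquad\text{and}\qquad
R^{\mathrm{CA}}_\mu(T)\le67\sqrt{KT}+\sum_{i>1}\Delta_i\quad\text{for all }T.
$$
*In particular, it is $R^{\mathrm{CA}}$-consistent.*

## B Auxiliary Lemmas

**Lemma 1.** *Consider an algorithm that starts by pulling each arm once. For every arm $i$, every $g>0$ and either fixed choice of sign,*
$$
\mathbb E\,\#\big\{t>K:\ A_t=i,\ \pm(\hat\mu_i(t-1)-\mu_i)\ge g\big\}\le 2/g^2 .
$$

*Proof.* Distinct pulls of arm $i$ have distinct values of $N_i(t-1)$. So the left side is at most
$$
\sum_{s\ge1}\mathbb P\big(\pm(\hat\mu_{is}-\mu_i)\ge g\big)\le\sum_{s\ge1}e^{-sg^2/2}\le 2/g^2.\qquad\square
$$

Part (b) of the next lemma is due to Lai and Robbins (1985). We prove it by the standard comparison of two measures through Hölder's inequality (see, e.g., Atar et al., 2013).

**Lemma 2.** *Every $R^{\mathrm{CA}}$-consistent algorithm has the following properties.*

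*(a) $N_1(t)/t\to1$ almost surely.*

*(b) If $i>1$ and $0<\gamma<2/\Delta_i^2$, then $\mathbb P(N_i(T)<\gamma\log T)\to0$.*

*Proof.* (a) The count $M(t):=t-N_1(t)$ is nondecreasing, and consistency gives $\mathbb EM(t)=O(\sqrt t)$. Hence $\sum_k2^{-k}M(2^k)$ has finite mean, so its terms tend to zero almost surely. For $2^{k-1}<t\le2^k$ we have $M(t)/t\le2\cdot2^{-k}M(2^k)$, and the claim follows.

(b) Choose $d>\Delta_i$ and $p>1$ with $\kappa:=p\gamma d^2/2<1$. Let $m:=\lceil\gamma\log T\rceil$ and $E:=\{N_i(T)<m\}$. Let $\mathbb P'$ be the law obtained by increasing $\mu_i$ by $d$, which makes $i$ the unique best arm. By Markov's inequality and consistency, for large $T$,
$$
\mathbb P'(E)\le\frac{\mathbb E'[T-N_i(T)]}{T-m}=o(T^{-\kappa}).
$$
The event $E$ does not depend on the entries $Y_{i,s}$ with $s>m$. Therefore $\mathbb P(E)=\mathbb E'[L\mathbf 1_E]$, where
$$
L:=\exp\Big(-d\sum_{s\le m}(Y_{i,s}-\mu_i-d)-md^2/2\Big)
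$$
is the likelihood ratio of the first $m$ entries. Since $\mathbb E'[L^p]=e^{p(p-1)md^2/2}$, Hölder's inequality gives
$$
\mathbb P(E)\le\big(e^{pmd^2/2}\,\mathbb P'(E)\big)^{1-1/p}.
$$
This tends to zero because $e^{pmd^2/2}=O(T^\kappa)$. $\square$

## C Analysis of the Fixed-Regret Setting

### C.1 Upper Bounds

*Proof of Theorem 2.* Abstaining on arm $i$ changes the expected regret of that step by $g_i:=c-\Delta_i$. Thus
$$
R^{\mathrm{RG}}_{\mu,c}(T)-R^{\mathrm{CA}}_\mu(T)
=\underbrace{\sum_{i:\Delta_i<c}g_i\,\mathbb EN_i^{(1)}(T)}_{\mathrm{Loss}(T)}
-\underbrace{\sum_{i:\Delta_i>c}(\Delta_i-c)\,\mathbb EN_i^{(1)}(T)}_{\mathrm{Gain}(T)}. \tag{4}
$$
Each abstention counted in the loss costs at most $c$ and is of one of three kinds.

1. *It has $t\le K/c^2$.* These steps contribute at most $cT\wedge(K/c)$.

2. *It has $t>K$ and $\mathrm{LCB}_j(t)>\mu_j$ for some $j$.* By a union bound over $j$ and the value of $N_j(t-1)$, this has probability at most $Kt\cdot t^{-3}/(c\vee1)$ at time $t$. These steps contribute at most $K\sum_{t>K}t^{-2}\le1$.

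3. *It is of neither kind above.* Then $t>K$, condition (1) holds, and every $\mathrm{LCB}_j(t)$ is at most $\mu_1$. For $i=A_t$, this gives $\mu_1-\hat\mu_i(t-1)\ge c$, that is, $\mu_i-\hat\mu_i(t-1)\ge g_i$. By Lemma 1, the expected number of such steps on arm $i$ is at most $\mathbb EN_i(T)\wedge(2/g_i^2)$.

Adding the three contributions,
$$
\mathrm{Loss}(T)\le\Big(cT\wedge\frac Kc\Big)+1+\sum_{i:\Delta_i<c}\Big(g_i\,\mathbb EN_i(T)\wedge\frac2{g_i}\Big). \tag{5}
$$

**Minimax upper bound.** Apply $x\wedge y\le\sqrt{xy}$ in (5), and then Cauchy–Schwarz with $\sum_i\mathbb EN_i(T)=T$:
$$
\mathrm{Loss}(T)\le\sqrt{KT}+1+\sum_i\sqrt{2\,\mathbb EN_i(T)}\le(1+\sqrt2)\sqrt{KT}+1\le4\sqrt{KT}.
$$
Since $\mathrm{Gain}(T)\ge0$, this proves (2).

**Asymptotic upper bound.** By (5), $\mathrm{Loss}(T)$ is bounded in $T$. By (4), it therefore suffices to show, for each arm with $\Delta_i>c$, that
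$$
\liminf_{T\to\infty}\frac{\mathbb EN_i^{(1)}(T)}{\log T}\ge\frac2{\Delta_i^2}. \tag{6}
$$

First, the total number $N_i^{(0)}(\infty)$ of pulls without abstention is almost surely finite. This is clear on runs in which arm $i$ is pulled finitely often. On almost every other run, Lemma 2(a) and the strong law of large numbers for rows $1$ and $i$ of $Y$ give
$$
\mathrm{LCB}_1(t)-\hat\mu_i(t-1)\longrightarrow\mu_1-\mu_i>c .
$$
So (1) holds at every sufficiently late pull of arm $i$.

Now let $0<\gamma'<\gamma<2/\Delta_i^2$. By Lemma 2(b) and the finiteness just shown,
$$
\mathbb P\big(N_i^{(1)}(T)<\gamma'\log T\big)\le\mathbb P\big(N_i(T)<\gamma\log T\big)+\mathbb P\big(N_i^{(0)}(\infty)>(\gamma-\gamma')\log T\big)\longrightarrow0.
$$
Hence $\mathbb EN_i^{(1)}(T)\ge(1-o(1))\gamma'\log T$. Letting $\gamma'\uparrow2/\Delta_i^2$ proves (6), and with it (3). $\square$

*Proof of Theorem 1.* If $c\le\sqrt{K/T}$, the algorithm abstains at every step up to $T$, and its regret is $cT$. In all cases, (2) and Proposition 1 bound the regret by $71\sqrt{KT}+\sum_{i>1}\Delta_i$. Finally, (3) and Proposition 1 give
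$$
\limsup_{T\to\infty}\frac{R^{\mathrm{RG}}_{\mu,c}(T)}{\log T}\le\sum_{i>1}\frac2{\Delta_i}-2\sum_{i:\Delta_i>c}\frac{\Delta_i-c}{\Delta_i^2}=2\sum_{i>1}\frac{\Delta_i\wedge c}{\Delta_i^2}.\qquad\square
$$

### C.2 Lower Bounds

*Proof of Theorem 3.* We follow Yang et al. (2024).

**Asymptotic lower bound.** Every algorithm has $R^{\mathrm{RG}}_{\mu,c}(T)\ge\sum_{i>1}(\Delta_i\wedge c)\,\mathbb EN_i(T)$. So $R^{\mathrm{RG}}$-consistency implies $R^{\mathrm{CA}}$-consistency. Lemma 2(b) then gives $\liminf_T\mathbb EN_i(T)/\log T\ge2/\Delta_i^2$, and the bound follows.

**Minimax lower bound.** Let $\Delta:=c\wedge\sqrt{K/T}$ and $\mu:=(\Delta,0,\dots,0)$. Choose $j>1$ with $\mathbb E_\mu N_j(T)\le T/(K-1)$, and form $\mu'$ by raising the $j$-th mean to $2\Delta$. By the chain rule, the divergence between the two laws of the history is $2\Delta^2\,\mathbb E_\mu N_j(T)\le4$. In either instance a suboptimal pull costs at least $\Delta$, with or without abstention. The Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ now gives
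$$
R^{\mathrm{RG}}_{\mu,c}(T)+R^{\mathrm{RG}}_{\mu',c}(T)\ge\frac{\Delta T}2\Big(\mathbb P_\mu\big(N_1(T)\le\tfrac T2\big)+\mathbb P_{\mu'}\big(N_1(T)>\tfrac T2\big)\Big)\ge\frac{e^{-4}}4\Delta T.\qquad\square
$$

## D Analysis of Less-Exploring Thompson Sampling

This appendix proves the result that Yang et al. (2024) take from Jin et al. (2023). The ingredients are known. Inequality (8) is the argument of Agrawal and Goyal (2017). The truncation in (10) comes from the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9). Such truncations were applied to Thompson Sampling by Jin et al. (2022, 2023).

*Proof of Proposition 1.* The first $K$ steps cost $\sum_{i>1}\Delta_i$, so assume $T>K$. Put $\lambda:=T/K$ and $\delta_0:=\lambda^{-1/2}$. For $\delta\ge\delta_0$, define
$$
U(\delta):=\#\{K<t\le T:\ a_{A_t}(t)<\mu_1-\delta\},\qquad
V_i(\delta):=\#\{K<t\le T:\ A_t=i,\ a_i(t)\ge\mu_i+\delta\}.
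$$

**Overestimation.** Fix $\eta\in(0,1)$ and let $m:=2\log(\lambda\delta^2)/((1-\eta)\delta)^2$. At most $m$ of the steps counted by $V_i(\delta)$ have $N_i(t-1)\le m$. Lemma 1 bounds those with $\hat\mu_i(t-1)-\mu_i\ge\eta\delta$. Each remaining step has $N_i(t-1)>m$ and $a_i(t)-\hat\mu_i(t-1)\ge(1-\eta)\delta$. At a given time, this has probability at most $K^{-1}e^{-m(1-\eta)^2\delta^2/2}=1/(T\delta^2)$. Hence
$$
\mathbb EV_i(\delta)\le\frac1{\delta^2}\Big(\frac{2\log(\lambda\delta^2)}{(1-\eta)^2}+\frac2{\eta^2}+1\Big). \tag{7}
$$

**Underestimation.** Let $u_s:=\sqrt s\,(\mu_1-\delta-\hat\mu_{1s})$, which has law $\mathcal N(-\delta\sqrt s,1)$. For $K<t\le T$, let
$$
F_{t,s}:=\Big\{N_1(t-1)=s,\ \max_{j>1}a_j(t)<\mu_1-\delta\Big\}.
$$
Given $Y$ and $F_{t,s}$, the event $a_1(t)\ge\mu_1-\delta$ has probability
$$
p_s:=Q(u_s)/K+(1-1/K)\mathbf 1\{u_s\le0\}.
$$
When it occurs, arm $1$ receives its $(s+1)$-th pull. That pull happens at most once, so $p_s\sum_t\mathbb P(F_{t,s}\mid Y)\le1$. Therefore
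$$
\mathbb E[U(\delta)\mid Y]=\sum_{s\ge1}(1-p_s)\sum_t\mathbb P(F_{t,s}\mid Y)\le\sum_{s\ge1}\frac{1-p_s}{p_s}. \tag{8}
$$

If $u_s\le0$, the $s$-th term is at most $Q(-u_s)$. Since $\mathbb EQ(-u_s)=Q(\delta\sqrt{s/2})\le e^{-s\delta^2/4}$, these terms contribute at most $4/\delta^2$ in expectation.

If $u_s>0$, the term is at most $K/Q(u_s)$. The Mills ratio bound $\varphi(u)/Q(u)\le1+u$ for $u\ge0$ gives, for any $b\in[0,\infty]$,
$$
\mathbb E\,\frac{\mathbf 1\{0<u_s\le b\}}{Q(u_s)}=\int_0^b\frac{\varphi(u+\delta\sqrt s)}{Q(u)}\,du\le e^{-s\delta^2/2}\int_0^b(1+u)e^{-\delta u}\,du. \tag{9}
$$

**Asymptotic upper bound.** Taking $b=\infty$ in (9) and summing over $s$ shows that $\mathbb EU(\delta)$ is bounded in $T$ for fixed $\delta$. For $i>1$ and large $T$,
$$
N_i(T)\le1+U(\eta\Delta_i)+V_i\big((1-\eta)\Delta_i\big).
$$
By (7), $\limsup_T\mathbb EN_i(T)/\log T\le2/((1-\eta)^4\Delta_i^2)$. Letting $\eta\downarrow0$, multiplying by $\Delta_i$ and summing proves the first claim.

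**Minimax upper bound.** Let $\log^+x:=0\vee\log x$ and $b_s:=2\sqrt{\log^+(\lambda/s)}$. Suppose that $u_s>b_s$ for some $s\in[2^k,2^{k+1})$. Then the standard Gaussian random walk $s(\mu_1-\hat\mu_{1s})$ exceeds
$$
h_k:=2^k\delta+2\sqrt{2^k\log^+(\lambda/2^{k+1})}
$$
within $2^{k+1}$ steps. By Doob's maximal inequality, this has probability at most $\exp(-h_k^2/2^{k+2})$. Thus
$$
\mathbb P(\exists s:\ u_s>b_s)\le\sum_{k\ge0}\frac{2^{k+1}}\lambda e^{-2^k\delta^2/4}\le\frac4\lambda\int_0^\infty e^{-x\delta^2/4}\,dx=\frac{16}{\lambda\delta^2}. \tag{10}
$$
This event depends only on $Y$. On it, use $U(\delta)\le T$. Off it, use (8) and (9) with $b=b_s$. Since $\int_0^b(1+u)\,du\le\frac12+b^2$, and $b_s=0$ for $s>\lambda$, we get
$$
\mathbb EU(\delta)\le\frac{16K+4}{\delta^2}+K\sum_{1\le s\le\lambda}e^{-s\delta^2/2}\Big(\frac12+4\log\frac\lambda s\Big). \tag{11}
$$

Write $\Delta_{A_t}=(\mu_1-a_{A_t}(t))+(a_{A_t}(t)-\mu_{A_t})$, and apply $x\le\delta_0+\int_{\delta_0}^\infty\mathbf 1\{x>\delta\}\,d\delta$ to each bracket. This yields
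$$
R^{\mathrm{CA}}_\mu(T)\le\sum_{i>1}\Delta_i+2T\delta_0+\sum_i\int_{\delta_0}^\infty\mathbb EV_i(\delta)\,d\delta+\int_{\delta_0}^\infty\mathbb EU(\delta)\,d\delta .
$$
Here $T\delta_0=K/\delta_0=\sqrt{KT}$, and $\int_{\delta_0}^\infty\delta^{-2}\log(\lambda\delta^2)\,d\delta=2/\delta_0$. So (7) with $\eta=\frac12$ bounds the sum of the $V_i$ integrals by $25\sqrt{KT}$. By (11), the last integral is at most
$$
\frac{18K}{\delta_0}+K\int_0^\lambda\sqrt{\frac\pi{2s}}\Big(\frac12+4\log\frac\lambda s\Big)ds=\big(18+17\sqrt{\pi/2}\big)\sqrt{KT}\le40\sqrt{KT}.
$$
The total is at most $67\sqrt{KT}+\sum_{i>1}\Delta_i$. $\square$
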